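\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Non-characterizability in belief revision: \\
a proof by the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tur\'an and Yaggie proved that if a family of regular partial orders contains the
extended double crowns and no extended crown, among orders of size a power of 2,
then the revision operators obtained from it by minimization are not characterized
by finitely many postulates, in their formal sense of the term. A short elementary
proof of this theorem is given. It applies the pigeonhole principle once and
exchanges two comparabilities, and it uses no finite model theory. The same method
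shows non-characterizability for the regular partial orders of dimension 2.
\end{abstract}

\section{Introduction}

Since the work of Alchourr\'on, G\"ardenfors and Makinson \cite{AGM}, classes of
belief revision operators have usually been described by postulates. For example,
Katsuno and Mendelzon \cite{KM} gave finite lists of postulates for the operators
defined by minimization over total preorders, and over partial orders.
\emph{Does every family of partial orders have such a list?} Tur\'an and Yaggie
\cite{TY14} made the question precise by defining what a postulate is, and showed
that the answer is no. Their result, Theorem~\ref{th:main} below, applies to the
families of regular partial orders that contain the extended double crowns and
avoid the extended crowns.

The proof in \cite{TY14} translates postulates into universal monadic second-order
sentences and encodes partial orders as colored graphs. It then applies
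Hanf-locality, and combines strategies in Ehrenfeucht--Fra\"iss\'e games to handle
the bottom elements, which obstruct a direct use of locality.

In this note we prove the theorem without any of these steps. Color each truth
assignment by the values it gives to the formulas substituted into a postulate.
The revisions mentioned in the postulate depend only on which colors occur below
each assignment. A long crown has two lower elements of the same color, and
exchanging them in two comparabilities splits the crown without changing these
revisions. Thus the postulate is evaluated in \emph{the same structure} before and
after the exchange, and there is no need to analyze what first-order sentences can
express. In the last section the method is applied to partial orders of
dimension~2, proposed in \cite{TY14} as a candidate for a more natural
non-characterizable class.

Several ingredients come from earlier work. The framework, the use of crowns and
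the recovery of an order from its operator are from \cite{TY14}. Cutting one cycle
into two is the standard way to show that connectivity is not existential monadic
second-order definable \cite{F,H,FSV,L}. Schlechta \cite{S} and Ben-Naim \cite{BN}
obtained negative results for distance operators by fixing a violated instance of
a condition, and then moving the operator into the class by a change that this
instance does not detect. We follow the same plan. The simplification here is
that matching the colors of two single elements is enough, where \cite{TY14}
matches neighborhoods of radius exponential in the quantifier rank.

A later paper of Tur\'an and Yaggie \cite{TY15} shows that, for classes of partial
orders, characterizability is equivalent to a special kind of monadic second-order
definability, and gives further non-characterizable classes. We had access only to
its abstract and opening, so the detailed comparison above is with \cite{TY14}.
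No result of these papers is used in our proofs.

\section{Preliminaries}

We recall the framework of \cite{TY14}. Let $W=\{0,1\}^n$ be the set of truth
assignments to $n$ variables. The set of models of a formula $\varphi$ is
$|\varphi|\subseteq W$, and for $A\subseteq W$ we let $\langle A\rangle$ be a
formula whose set of models is $A$. A knowledge base is a formula $K$. A revision
operator $*$ for $K$ maps each formula $\varphi$ to a formula $K*\varphi$.

For a partial order $R$ on $W$ and $A\subseteq W$, let $\min_R A$ be the set of
those $x\in A$ that have no element of $A$ below them. Throughout, ``below'' means
strictly below.

\begin{definition} (Faithful order, minimization)
A partial order $R$ on $W$ is \emph{faithful} for $K$ if $\min_R W=|K|$ and each
model of $K$ is below each non-model. Such an order \emph{represents} the operator
$*_R$ given by
\[ K*_R\varphi=\langle \min\nolimits_R|\varphi|\rangle . \]
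\end{definition}

The operator determines the order, because for distinct $u,v\in W$
\begin{equation}\label{eq:recover}
u<v \textrm{ in } R \quad\textrm{iff}\quad |K*_R\langle\{u,v\}\rangle|=\{u\}.
\end{equation}

\section{Postulates and characterizability}

\begin{definition} (Postulate)
A \emph{postulate} is a first-order sentence whose predicate symbols are the unary
symbols $K$, $\varphi_1,\ldots,\varphi_\ell$ and $K*\mu_1,\ldots,K*\mu_m$, each
$\mu_k$ being a Boolean combination of the \emph{formula symbols}
$\varphi_1,\ldots,\varphi_\ell$.

Given an operator $*$ for $K$ and formulas $\varphi_1,\ldots,\varphi_\ell$, the
sentence is evaluated over $W$, with each predicate interpreted as the set of
models of the corresponding formula. The operator \emph{satisfies} the postulate
if the sentence is true for every choice of the formulas.
\end{definition}

A partial order is \emph{regular} if its size is a power of 2 and all its minimal
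elements are below all its non-minimal elements.

\begin{definition} (Characterizability)
Let ${\cal R}$ be a family of regular partial orders. An operator for $K$ is an
\emph{${\cal R}$-revision operator} if it is represented by a faithful order for
$K$ that is isomorphic to a member of ${\cal R}$. These operators are
\emph{characterizable} if there is a finite set ${\cal P}$ of postulates such that,
for every $n$ and $K$, the operators for $K$ satisfying all of ${\cal P}$ are
exactly the ${\cal R}$-revision operators.
\end{definition}

In \cite{TY14} a faithful order is an abstract order together with a bijection onto
$W$. Carrying the order over to $W$ along the bijection gives the equivalent form
used here.

\section{A non-characterizable class}

A \emph{crown} on $a_1,\ldots,a_s,b_1,\ldots,b_s$ has $b_i$ and $b_{i+1}$ below
$a_i$ for each $i$, where $b_{s+1}=b_1$, and has no other comparabilities. Its
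comparabilities form the cycle $b_1,a_1,b_2,a_2,\ldots,b_s,a_s$. A \emph{double
crown} is a disjoint union of two crowns, with no comparabilities between them.
Placing a non-empty set of pairwise incomparable \emph{bottom} elements below all
elements of a crown or double crown gives an \emph{extended crown} or
\emph{extended double crown}, respectively.

Among partial orders of size a power of 2, let ${\cal R}_0$ consist of the extended
double crowns and ${\cal R}_1$ of the extended crowns. Only crowns with $s\ge 3$
occur in our proofs, so conventions about smaller ones do not matter.

\begin{theorem} \cite{TY14} \label{th:main}
If ${\cal R}$ is a family of regular partial orders with
${\cal R}_0\subseteq{\cal R}$ and ${\cal R}\cap{\cal R}_1=\emptyset$, then the
${\cal R}$-revision operators are not characterizable.
\end{theorem}

Deleting the minimal elements leaves two cycles of an extended double crown, and
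one cycle of an extended crown. This gives the following special case.

\begin{corollary} \cite{TY14}
Let ${\cal R}$ consist of the regular partial orders whose non-minimal elements
induce a disconnected comparability graph. Then the ${\cal R}$-revision operators
are not characterizable.
\end{corollary}

\section{Coloring lemma}

Given formulas $\varphi_1,\ldots,\varphi_\ell$, the \emph{color} of $u\in W$ is the
vector $(\varphi_1(u),\ldots,\varphi_\ell(u))$ of their truth values. There are at
most $2^\ell$ colors.

\begin{lemma}\label{lem:color}
Let $R$ and $R'$ be faithful for $K$, and fix formulas
$\varphi_1,\ldots,\varphi_\ell$. Assume that for every $x\in W$ the same colors
occur below $x$ in $R$ and in $R'$. Then a postulate, evaluated at these formulas,
has the same truth value for $*_R$ and for $*_{R'}$.
\end{lemma}

\emph{Proof} Let $\mu$ be a Boolean combination of $\varphi_1,\ldots,\varphi_\ell$.
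Whether an assignment satisfies $\mu$ depends only on its color. So $x$ has a model
of $\mu$ below it in $R$ iff it has one in $R'$, and hence
$\min_R|\mu|=\min_{R'}|\mu|$. Thus every predicate in the postulate has the same
interpretation for the two operators. $\Box$

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Assume that ${\cal P}$ characterizes the ${\cal R}$-revision operators, and choose
$\ell\ge2$ so that all formula symbols of its postulates are among
$\varphi_1,\ldots,\varphi_\ell$. Put $n=\ell+3$ and $s=2^{n-1}-1$, so that
$s\ge 3(2^\ell+1)$. Name the $2s+2$ truth assignments
\[ a_1,\ldots,a_s,\quad b_1,\ldots,b_s,\quad c_1,c_2 . \]
Let $R\in{\cal R}_1$ be the crown on the $a$'s and $b$'s, extended by the bottom
elements $c_1,c_2$. It is faithful for $K=\langle\{c_1,c_2\}\rangle$.

By (\ref{eq:recover}), no other partial order represents $*_R$. As ${\cal R}$
contains no extended crown, $*_R$ is not an ${\cal R}$-revision operator. Hence
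some postulate $P\in{\cal P}$ is false for $*_R$ at some formulas
$\varphi_1,\ldots,\varphi_\ell$. Color $W$ by these formulas.

Two of the $2^\ell+1$ elements $b_3,b_6,\ldots,b_{3(2^\ell+1)}$ have the same
color, say $b_i$ and $b_j$ with $i<j$. Obtain $R'$ from $R$ by replacing
\[ b_i<a_{i-1},\quad b_j<a_{j-1}
\qquad\textrm{with}\qquad
b_j<a_{i-1},\quad b_i<a_{j-1}. \]
This splits the crown into two crowns, with cycles
\[ b_i,a_i,\ldots,b_{j-1},a_{j-1}
\qquad\textrm{and}\qquad
b_1,a_1,\ldots,b_{i-1},a_{i-1},b_j,a_j,\ldots,b_s,a_s . \]
Each has at least three $a$'s, since $i$ and $j$ are multiples of 3. So
$R'\in{\cal R}_0\subseteq{\cal R}$. Also, $R'$ is faithful for $K$, and therefore
$*_{R'}$ satisfies $P$.

On the other hand, the only change is that below each of $a_{i-1}$ and $a_{j-1}$
one element was replaced by another of the same color. By Lemma~\ref{lem:color},
$P$ is false for $*_{R'}$ at $\varphi_1,\ldots,\varphi_\ell$, a contradiction.
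$\Box$

\medskip

The proof uses a single value of $n$, and uses the finiteness of ${\cal P}$ only to
choose $\ell$. So it gives somewhat more: for ${\cal R}$ as in
Theorem~\ref{th:main} and each $n\ge5$, no set of postulates with at most $n-3$
formula symbols each, finite or infinite, characterizes the ${\cal R}$-revision
operators over $n$ variables.

\section{Partial orders of dimension 2}

This section is a further application and is not needed for
Theorem~\ref{th:main}. The \emph{dimension} of a partial order is the least number
of linear orders whose intersection it is. The facts about dimension used below
are classical (see \cite{BFR}), and we verify them directly.

\begin{theorem}
Let ${\cal R}$ be the family of regular partial orders of dimension 2, or the
family of those of dimension at most 2. Then the ${\cal R}$-revision operators are
not characterizable.
\end{theorem}

\emph{Proof} Assume that ${\cal P}$ is a characterization. Define $\ell$, $s$, $R$
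and $K$ as in Section~\ref{sec:proof}, but with $n=2\ell+2$, so that $s>4^\ell$.

Suppose that $R$ is the intersection of linear orders $L_1$ and $L_2$. The $b$'s
are pairwise incomparable, so $L_1$ and $L_2$ list them in opposite orders. In the
$L_1$-list of the $b$'s, the set $\{b_i,b_{i+1}\}$ of those below $a_i$ is then the
intersection of an initial and a final segment. Thus $b_i$ and $b_{i+1}$ are
adjacent in this list for every $i$. As $s\ge3$, the first $b$ in the list would
have two neighbors, which is impossible. So $R$ has dimension greater than 2, and
by (\ref{eq:recover}) $*_R$ is not an ${\cal R}$-revision operator. Hence some
$P\in{\cal P}$ is false for $*_R$ at some $\varphi_1,\ldots,\varphi_\ell$. Color
$W$ by these formulas.

Two of the $s$ pairs $(b_i,b_{i+1})$ have the same ordered pair of colors. After a
cyclic renumbering these are $(b_s,b_1)$ and $(b_j,b_{j+1})$ with $j<s$. Obtain
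$R'$ by placing $a_s$ above $b_j,b_{j+1}$ instead of $b_s,b_1$. Then $R'$ is
regular and faithful for $K$, and by Lemma~\ref{lem:color} $*_{R'}$ violates $P$.

For a contradiction it remains to show that $R'$ has dimension 2. It is not linear.
Consider the linear orders
\begin{align*}
&c_1,\,c_2,\,b_1,\ \ b_2,a_1,\ \ b_3,a_2,\ \ \ldots,\ \ b_s,a_{s-1},\\
&c_2,\,c_1,\,b_s,\ \ b_{s-1},a_{s-1},\ \ b_{s-2},a_{s-2},\ \ \ldots,\ \ b_1,a_1,
\end{align*}
with $a_s$ inserted just after $a_j$ in the first and just before $a_j$ in the
second. Both begin with the $c$'s, and they order each of the three groups of
$a$'s, $b$'s and $c$'s oppositely. For $i<s$, the element $b_k$ precedes $a_i$ in
the first order iff $k\le i+1$, and in the second iff $k\ge i$. So $b_k$ precedes
$a_i$ in both iff $k\in\{i,i+1\}$, and it never follows $a_i$ in both. Finally,
$a_s$ compares with the $b$'s as $a_j$ does. Hence the intersection of the two
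orders is $R'$. $\Box$

\end{document}
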